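\documentclass[11pt,reqno]{amsart}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath,amssymb,proof}

\newcommand{\nm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\nnm}{\mathrel{|\mkern-3mu{\not\sim}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\fm}{\mathrm{Fm}}
\newcommand{\mt}{\models_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\f}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title[The logic of degrees of rejection]{The logic of degrees of rejection: completeness, non-finite axiomatisability and representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baldi, Corsi and Hosni let a multiset of data entail whatever holds under the hypotheses it rejects least, where degrees of rejection are aggregated by addition. We determine the logic of these consequence relations for finite languages and finite degrees. A cancellation scheme, added to standard rules, is complete. No set of rules with boundedly many premisses is complete for all languages, and the same holds for the likelihood and significance-test instances of the framework. If hypotheses may themselves be reported as data, however, finitely many simple rules and one infinitary rule of replication characterise the relations exactly, so that additivity is derived. In that setting we identify the rules which force probabilities and, when all data are formulas about the hypotheses, those which force a metric or the counting of lies.
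\end{abstract}
\maketitle

\section{Introduction and motivation}

In \cite{BCH}, Baldi, Corsi and Hosni propose a common logical form for three styles of scientific reasoning: likelihood inference, null hypothesis significance testing (NHST), and strong inference, which they model by Ulam--R\'enyi games with lies. Each datum rejects each hypothesis to some degree. The degrees are added over a multiset of data, and a conclusion follows when it holds under all the least rejected hypotheses. The general pattern is called RJ-consequence, and its three instances $l$RJ-, $\alpha$RJ- and uRJ-consequence.

Their guiding question is which properties a consequence relation with this semantics should have. They address it by testing a list of rules, and by a derivability theorem for the single relation uRJ. Since \cite{KLM,LM}, a full answer to such a question in non-monotonic logic has meant a list of rules which captures the semantics exactly. This paper gives such an answer for finite languages and finite degrees of rejection. It has two parts.

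\subsection{Which rules are valid?}
For ranked models, finitely many rules suffice \cite{LM}. One might hope that a few additions would do for statistical reasoning. This is not so. We give a complete calculus for RJ-consequence whose rules, with $n$ hypotheses, involve at most $n^2+1$ assertions (Theorem~\ref{thm:complete}). We then show that, for even $n\ge6$ and a rich enough data language, rules with at least $n^2/4$ assertions are unavoidable (Theorem~\ref{thm:lower}). The lower bound also applies to $l$RJ and $\alpha$RJ. So none of these three logics is axiomatised by finitely many rules of the usual kind.

\subsection{Why add?}
The sum is adopted in \cite{BCH} for its simplicity and its fruitfulness. Other aggregations, and a finer account of lies, are left there for future work. We show that the sum is forced by qualitative rules as soon as statements about the hypotheses can occur as fallible data (Theorem~\ref{thm:rep}). Two principles do most of the work. If two studies single out the same hypothesis, so does their union. And a conclusion follows from a study exactly when sufficiently many replications of it would uphold that conclusion against any fixed body of further data.

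The second principle is infinitary. By Theorem~\ref{thm:lower} it does more than exclude infinitesimals: it yields finitary rules that no stock of valid rules of bounded size can yield. Once the numbers are available, short rules determine their form. One rule turns them into probabilities. When data and hypotheses share a language, two rules turn them into a metric, and another into counts of lies (Theorems~\ref{thm:prob}--\ref{thm:umo}).

\subsection{Non-monotonic consequence on multisets}
A \emph{language} consists of finite sets of propositional variables $\HH=\{H_1,\dots,H_n\}$, with $n\ge2$, and $\DD$. They may overlap. They generate sets of formulas $\fm_\HH$ and $\fm_\DD$, which include $\top$ and $\bot$. The formula $T$ says that exactly one hypothesis is true. A \emph{world} is a valuation of $\HH\cup\DD$ satisfying $T$, and $\mt$ is classical consequence given $T$. A \emph{datum} is a formula of $\fm_\DD$ true in some world.

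We use $G,H,K$ for hypotheses, $\gamma,\delta$ for data, $\f,\psi$ for members of $\fm_\HH$, and $\Gamma,\Delta$ for finite, possibly empty, multisets of data. A comma denotes multiset union, and $\Delta^k$ is the union of $k$ copies of $\Delta$. A \emph{relation} is a set of \emph{assertions} $\Delta\nm\f$. A rule applies only when the formulas it places on the left of $\nm$ are data.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
$\infer[\text{(LLE)}]{\Delta,\delta\nm\f}{\Delta,\gamma\nm\f & \mt\gamma\leftrightarrow\delta}$ &
$\infer[\text{(RWE)}]{\Delta\nm\psi}{\Delta\nm\f & \f\mt\psi}$\\[1.2em]
$\infer[\text{(AND)}]{\Delta\nm\f\wedge\psi}{\Delta\nm\f & \Delta\nm\psi}$ &
$\Delta\nm\top$ and $\Delta\nnm\bot$\quad(CON)\\[1.2em]
$\f\nm\f$\quad(REF) &
$\infer[\text{(RMO)}]{\Delta,\f\nm\psi}{\Delta\nm\psi & \Delta\nnm\neg\f}$\\[.6em]
\end{tabular}
\caption{Standard rules}\label{tab:std}
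\end{table}

Call a relation \emph{basic} if it satisfies (LLE), (RWE), (AND) and (CON) of Table~\ref{tab:std}. The consequences of $\Delta$ then form a proper filter in a Boolean algebra whose atoms are the hypotheses. Hence
\[c(\Delta)=\{H\in\HH:\Delta\nnm\neg H\}\]
is non-empty, and $\Delta\nm\f$ holds iff $H\mt\f$ for every $H\in c(\Delta)$. Two basic relations \emph{agree on $\Delta$} if they give the same set $c(\Delta)$.

\subsection{Plan of the paper}
Section~\ref{sec:blue} gives the complete calculus. Section~\ref{sec:lower} proves the lower bound and locates the logic of significance tests. Section~\ref{sec:rep} contains the representation theorem, and Section~\ref{sec:inst} applies it to probabilities, distances and lies. Section~\ref{sec:concl} summarises the results and discusses related work. Two longer proofs are in the Appendix.

\section{A complete calculus for RJ-consequence}\label{sec:blue}

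\begin{definition}\label{def:rj}
A \emph{score} assigns a real number $r_\delta(H)$ to every datum $\delta$ and hypothesis $H$, treating $T$-equivalent data alike. Put $r_\Delta(H)=\sum_{\delta\in\Delta}r_\delta(H)$. The score \emph{induces} the basic relation for which $c(\Delta)$ is the set of minimisers of $r_\Delta$. Such relations are called \emph{additive}. A score is a \emph{degree of rejection} if
\begin{enumerate}
\item[(R1)] $\gamma\mt\delta$ implies $r_\gamma(H)\ge r_\delta(H)$;
\item[(R2)] $H\mt\delta$ implies $r_\delta(H)=0$;
\item[(R3)] $\delta\mt\neg H$ implies $r_\delta(H)>0$.
\end{enumerate}
An \emph{RJ relation} is a relation induced by a degree of rejection.
\end{definition}

This is the definition of \cite{BCH} restricted to finite values. Non-negativity follows from (R1) and (R2), since $\delta\mt\top$. Multiplying a score by a positive constant, or adding to it a function of the datum alone, does not change the induced relation.

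\begin{definition}
A \emph{clause} is a finite Boolean combination of assertions. Its \emph{width} is the number of assertions in it. A \emph{finitary rule} specifies a set of clauses for each language, and has width at most $k$ if all of them do. A clause or rule is \emph{valid} for a class of relations if it holds in every member.
\end{definition}

A schematic rule with $k$ premisses, positive or negative, has width at most $k+1$, whatever its classical side conditions are.

Say that $\Gamma$ \emph{$H$-dominates} $\Gamma'$ if the occurrences $\delta$ in $\Gamma'$ with $H\not\mt\delta$ can be mapped injectively to occurrences $\gamma$ in $\Gamma$ with $\gamma\mt\delta$. In that case $r_\Gamma(H)\ge r_{\Gamma'}(H)$ for every degree of rejection. A list of triples $(\Delta_j,G_j,K_j)$, $1\le j\le s$, is \emph{balanced} if, for every $H$, the union of the $\Delta_j$ with $G_j=H$ $H$-dominates the union of the $\Delta_j$ with $K_j=H$. For each balanced list we have a cancellation rule in the style of \cite{Scott}:
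\[\infer[\text{(CAN)}]{\Delta_1\nnm\neg K_1}{\Delta_1\nnm\neg G_1 & \cdots & \Delta_s\nnm\neg G_s}\]
It says that a redistribution of studies which burdens no hypothesis more heavily cannot spoil an optimal assignment of studies to hypotheses.

\begin{theorem}\label{thm:complete}
For a basic relation in any language the following are equivalent:
\begin{enumerate}
\item it satisfies \emph{(REF)} and \emph{(CAN)} for $s\le n^2$;
\item it satisfies \emph{(REF)} and \emph{(CAN)};
\item on every finite set of multisets it agrees with some RJ relation.
\end{enumerate}
Consequently a clause is valid for RJ relations iff it holds in all basic relations satisfying \emph{(1)}.
\end{theorem}

The proof is in the Appendix. By propositional compactness, each valid clause follows from finitely many instances of these rules.

\section{No finite calculus for likelihood or significance}\label{sec:lower}

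Let $P$ be a probability function on worlds with $P(H)>0$ for all $H$. The \emph{$l$RJ relations} are those induced by $r_\delta(H)=P(\neg\delta\mid H)$, which is a degree of rejection. The \emph{$\alpha$RJ relations} are those induced by
\[r_\delta(H)=\begin{cases}1-P(t_H(\delta)\mid H)&\text{if }P(t_H(\delta)\mid H)\le\alpha_H,\\0&\text{otherwise.}\end{cases}\]
Here $\alpha_H\in[0,1)$ is a significance level, and $t_H$ is a closure operator, that is, an extensive, monotone and idempotent map on events. The number $P(t_H(\delta)\mid H)$ represents the p-value. As $t_H$ is an addition to the language in \cite{BCH}, we let $P$ and $t_H$ be defined on a finite sample space refining the set of worlds. Only Proposition~\ref{prop:nhst} uses a proper refinement.

Every $l$RJ relation is an $\alpha$RJ relation: take $t_H$ to be the identity and $\alpha_H$ close to $1$. Thus all three classes lie between the $l$RJ relations and the additive relations, and one construction deals with them all.

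\subsection{A quadratic lower bound}
An $m\times m$ matrix whose rows sum to $1$ cannot be strictly smaller in every cell than a matrix whose columns sum to $1$. It can be strictly smaller in all cells but one. We build a relation which asserts all $m^2$ inequalities, in such a way that each multiset depends on at most one of them.

\begin{theorem}\label{thm:lower}
Let $n=2m$ with $m\ge3$, and suppose that $\DD\setminus\HH$ has at least $2m^2$ valuations. There is a basic relation such that:
\begin{enumerate}
\item on every set of fewer than $m^2$ multisets it agrees with some $l$RJ relation;
\item on a certain finite set of multisets it agrees with no additive relation.
\end{enumerate}
\end{theorem}

\begin{proof}
Name the hypotheses $G_1,\dots,G_m,K_1,\dots,K_m$. For $1\le i,j\le m$ choose a world $a_{ij}$ satisfying $G_i$ and a world $b_{ij}$ satisfying $K_j$, so that these $2m^2$ worlds have distinct restrictions to $\DD\setminus\HH$. For a multiset $\Delta$, let $x_{ij}$ and $y_{ij}$ count its members which are false at $a_{ij}$ and at $b_{ij}$, respectively. Call $(x_{ij})_j$ the \emph{count vector} of $G_i$, and $(y_{ij})_i$ that of $K_j$.

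Let $A,B$ be positive matrices such that the rows of $A$ and the columns of $B$ sum to $1$. Setting $P(a_{ij})=A_{ij}/n$ and $P(b_{ij})=B_{ij}/n$ gives an $l$RJ relation with
\[r_\Delta(G_i)=\sum_jA_{ij}x_{ij},\qquad r_\Delta(K_j)=\sum_iB_{ij}y_{ij}.\]
Fix a positive doubly stochastic matrix $p$ such that $1$ and the $p_{ij}$ with $i,j<m$ are linearly independent over $\mathbb Q$. Suppose that $(z_{ij})$ is a rational matrix and $\sum z_{ij}p_{ij}$ is rational. Eliminating the last row and column of $p$ gives $z_{ij}-z_{im}-z_{mj}+z_{mm}=0$ for all $i,j$. Hence
\begin{equation}\label{eq:rowcol}
z_{ij}=s_i+t_j\quad\text{for some numbers }s_i,t_j.
\end{equation}
In particular every $p_{ij}$ is irrational.

\emph{Ties at $(A,B)=(p,p)$.} Suppose $r_\Delta(G_i)=r_\Delta(G_{i'})$ with $i\ne i'$. The coefficient matrix of this equation has a zero row, since $m\ge3$. By \eqref{eq:rowcol} all its rows are constant, so $G_i$ and $G_{i'}$ have constant count vectors. The same holds for a tie between two of the $K_j$.

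Suppose next that $r_\Delta(G_i)=r_\Delta(K_j)$. Now the coefficient matrix vanishes outside row $i$ and column $j$. By \eqref{eq:rowcol} there are $u,u'$ with $x_{ij'}=u$ for all $j'\ne j$ and $y_{i'j}=u'$ for all $i'\ne i$. The tie reads
\[u+(x_{ij}-u)p_{ij}=u'+(y_{ij}-u')p_{ij},\]
so $u=u'$ and $x_{ij}=y_{ij}$. For every pair $(A,B)$ we therefore have
\begin{equation}\label{eq:cell}
r_\Delta(G_i)-r_\Delta(K_j)=(x_{ij}-u)(A_{ij}-B_{ij}).
\end{equation}
The two count vectors are both constant if $x_{ij}=u$, and both non-constant otherwise.

\emph{The relation.} Let $S$ be the set of minimisers of $r_\Delta$ at $(p,p)$. If $S$ is a singleton, or all its members have constant count vectors, then $S$ remains the set of minimisers for all $(A,B)$ near $(p,p)$. Put $c(\Delta)=S$ in this case. Otherwise the analysis of ties shows that $S=\{G_i,K_j\}$ for some $i,j$, with $x_{ij}\ne u$. We then say that $\Delta$ \emph{uses} the cell $(i,j)$. By \eqref{eq:cell}, all $(A,B)$ near $(p,p)$ with $A_{ij}<B_{ij}$ give the same unique minimiser. Let $c(\Delta)$ consist of it. This defines a basic relation.

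\emph{Proof of (1).} Fewer than $m^2$ multisets leave some cell unused. Let the matrix $N$ have the entry $1-m^2$ in that cell and $1$ elsewhere, so that its entries sum to $0$. Let $F_{ij}$ be the average of row $i$ of $N$. The columns of $F$ and the rows of $N-F$ sum to $0$. For small $\varepsilon>0$, the pair
\[A=p-\varepsilon(N-F),\qquad B=p+\varepsilon F\]
is admissible and close to $(p,p)$, and $B-A=\varepsilon N$ is positive in every used cell. Its $l$RJ relation agrees with ours on the given multisets.

\emph{Proof of (2).} Let $\gamma_{ij}$ be a formula in the variables $\DD\setminus\HH$ which is false exactly at the restriction of $a_{ij}$. Define $\delta_{ij}$ likewise from $b_{ij}$. Let $\Gamma$ contain each of these $2m^2$ data once. Let $\Delta_{ij}$ consist of $\gamma_{ij}$, $\delta_{ij}$, all $\gamma_{i'j'}$ with $i'\ne i$, and all $\delta_{i'j'}$ with $j'\ne j$. For $\Delta_{ij}$ the degrees of $G_i$ and $K_j$ are $A_{ij}$ and $B_{ij}$, and all other degrees are $1$. So our relation has
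\[c(\gamma_{ij})=\HH\setminus\{G_i\},\quad c(\delta_{ij})=\HH\setminus\{K_j\},\quad c(\Gamma)=\HH,\quad c(\Delta_{ij})=\{G_i\}.\]
Suppose a score $\rho$ reproduces these values. By the first two equations, after subtracting a function of the datum we may assume that $\rho_{\gamma_{ij}}$ vanishes off $G_i$ and $\rho_{\delta_{ij}}$ vanishes off $K_j$. Put $A'_{ij}=\rho_{\gamma_{ij}}(G_i)$ and $B'_{ij}=\rho_{\delta_{ij}}(K_j)$. By the third equation, all row sums of $A'$ and all column sums of $B'$ are equal. So $A'$ and $B'$ have the same total. By the fourth, $A'_{ij}<B'_{ij}$ for all $i,j$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:nofinite}
Let $\mathcal C$ be the class of RJ, of $l$RJ, or of $\alpha$RJ relations. In the languages of Theorem~\ref{thm:lower}, the clauses of width less than $n^2/4$ valid for $\mathcal C$ do not imply all clauses valid for $\mathcal C$. Hence no set of rules of bounded width is sound and complete for $\mathcal C$ in all languages. This remains so if we admit only languages with $\DD\cap\HH=\emptyset$, or only languages with $\HH\subseteq\DD$.
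\end{corollary}

\begin{proof}
By (1), the relation of Theorem~\ref{thm:lower} satisfies every valid clause of width less than $m^2$. By (2), it satisfies a finite conjunction of assertions and negated assertions whose negation is valid. The theorem places no condition on $\DD\cap\HH$.
\end{proof}

For RJ relations the quadratic order is optimal, by Theorem~\ref{thm:complete}.

\subsection{The logic of significance tests}
None of the additional rules compared in \cite{BCH} is credited there to $\alpha$RJ. For disjoint languages no additional rule exists.

\begin{proposition}\label{prop:nhst}
If $\DD\cap\HH=\emptyset$, the $\alpha$RJ relations are exactly the RJ relations. So the calculus of Theorem~\ref{thm:complete} is sound and complete for them.
\end{proposition}

\begin{proof}
The $\alpha$RJ score satisfies (R1) and (R2), because $t_H$ is monotone and extensive. Condition (R3) is vacuous in these languages.

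Conversely, let $r$ be a degree of rejection, and let $V$ be the set of valuations of $\DD$. Write $S_\delta\subsetneq V$ for the set of those falsifying $\delta$. By M\"obius inversion,
\[r_\delta(H)=\sum_{\emptyset\ne U\subseteq S_\delta}\mu_H(U)\]
for suitable reals $\mu_H(U)$, $\emptyset\ne U\subsetneq V$. Adding one constant to all of these changes $r$ by a function of the datum. After rescaling we may thus assume that $\mu_H(U)>0$ and $\sum_U\mu_H(U)<1$.

Take the sample space $\Omega=\{(H,v,U):v\in U\subseteq V\}$. Let $P(\cdot\mid H)$ give mass $\mu_H(U)$ to some point $(H,v,U)$ for each non-empty $U\subsetneq V$, and the remaining mass to some point $(H,v,V)$. For $S\subsetneq V$ let $O_S$ be the set of points with $U\subseteq S$. For all hypotheses use the closure operator
\[t(X)=\Omega\setminus\bigcup\{O_S:O_S\cap X=\emptyset\}.\]
The set $O_S$ misses the event $\delta$ iff $S\subseteq S_\delta$, as the points $(H,v,\{v\})$ show. Hence $t(\delta)=\Omega\setminus O_{S_\delta}$ and $1-P(t(\delta)\mid H)=r_\delta(H)$. With $\alpha_H$ close enough to $1$, the $\alpha$RJ score is $r$.
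\end{proof}

\section{A representation theorem}\label{sec:rep}

From now on we assume $\HH\subseteq\DD$. A study may then report a hypothesis or its negation, and may be wrong in doing so. Data may also contain other variables. Table~\ref{tab:new} lists three further rules.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
$\infer[\text{(SUC)}]{\Delta,H\nm H}{\Delta\nnm\neg H}$ &
$\infer[\text{(AGR)}]{\Delta,\Gamma\nm H}{\Delta\nm H & \Gamma\nm H}$\\[1.2em]
\multicolumn{2}{c}{$\infer[\text{(PRE)}]{\Delta,\gamma\nm H}{\Delta,\delta\nm H & H\mt\gamma & \gamma\mt\delta}$}\\[.6em]
\end{tabular}
\caption{Success, agreement and prediction, for $H\in\HH$}\label{tab:new}
\end{table}

By (SUC), a hypothesis which is still open is accepted once it is reported. By (AGR), studies which single out the same hypothesis may be pooled. By (PRE), an accepted hypothesis stays accepted if one of its successful predictions is replaced by a stronger one. To these we add the infinitary rule of replication:
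\[\Delta\nm\f\quad\text{iff}\quad\text{for every }\Gamma,\ \ \Delta^k,\Gamma\nm\f\text{ for all sufficiently large }k.\tag{REP}\]
No rule mentions a ranking of the rejected hypotheses, and no rule requires that hypotheses be treated symmetrically.

\begin{theorem}\label{thm:rep}
Let $\HH\subseteq\DD$. A relation is an RJ relation iff it satisfies the rules of Tables~\ref{tab:std} and~\ref{tab:new} and \emph{(REP)}. Two degrees of rejection $r,r'$ induce the same relation iff $r'_\delta(H)=\lambda r_\delta(H)+\kappa(\delta)$ for some $\lambda>0$ and some function $\kappa$.
\end{theorem}

The proof is in the Appendix, and its outline is as follows. Agreement and replication divide the space of data into convex cones, one for each hypothesis, and any two cones are separated by a linear form. The difficulty is to make these forms the differences of one score. The datum $\neg H$ affects exactly the comparisons that involve $H$. Using such data, any mismatch among the forms can be turned into a point at which every hypothesis loses to another, which is impossible.

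The same data let us read numbers off a relation. Say that a score \emph{has weights} if each $r_{\neg H}$ vanishes off $H$ and $w_H:=r_{\neg H}(H)>0$. Every degree of rejection has weights, by (R2) and (R3).

\begin{lemma}\label{lem:probe}
Let $r$ have weights, let $G\ne H$, and put $\sigma(\Gamma)=r_\Gamma(G)-r_\Gamma(H)$.
\begin{enumerate}
\item Adding to $\Gamma$ sufficiently many copies of each $\neg K$, $K\notin\{G,H\}$, leaves $\sigma$ unchanged and confines the minimisers to $\{G,H\}$.
\item If $\sigma(\Gamma)>\sigma(\Gamma')$, there are $k\ge1$ and $\Delta$ with $\Delta,\Gamma^k\nm H$ and $\Delta,(\Gamma')^k\nm G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate; we call this operation \emph{padding}. For (2), choose $k$ so that the interval $(k\sigma(\Gamma'),k\sigma(\Gamma))$ is longer than both $w_G$ and $w_H$. It contains a number $bw_H-aw_G$ with $a,b\in\N$. Let $\Delta$ be $(\neg G)^a,(\neg H)^b$ with sufficient padding.
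\end{proof}

The rules also have a statistical reading. A reasoner who obeys them maximises likelihood in some model of independent, noisy reports.

\begin{corollary}
For every relation as in Theorem~\ref{thm:rep} there are strictly positive probability distributions $\pi_H$ on the $T$-equivalence classes of data such that $c(\Delta)$ is the set of maximisers of $\prod_{\delta\in\Delta}\pi_H(\delta)$.
\end{corollary}

\begin{proof}
Take a degree of rejection $r$ inducing the relation. Put $q_\delta=1$ for each class other than the $\neg G$, $G\in\HH$, and let $b_H>0$ be the sum of $e^{-r_\delta(H)}$ over those classes. Put $q_{\neg H}=b_H/(1-e^{-w_H})$. Then $\sum_\delta q_\delta e^{-r_\delta(H)}=\sum_Gq_{\neg G}=:Z$ for every $H$. Take $\pi_H(\delta)=q_\delta e^{-r_\delta(H)}/Z$.
\end{proof}

\section{Probabilities, distances and lies}\label{sec:inst}

By Theorem~\ref{thm:rep}, the assumption that a relation is RJ can be replaced below by a list of rules. Each result is therefore a representation theorem in its own right.

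\subsection{Conjunction on the left forces probabilities}
The first of the next two rules is shown in \cite{BCH} to be sound for $l$RJ. The second expresses indifference.
\[\infer[\text{(AND)}_l]{\Delta,\gamma\wedge\delta\nm\f}{\Delta,\gamma,\delta\nm\f & \mt\gamma\vee\delta}
\qquad \neg H_1,\dots,\neg H_n\nnm\neg H\quad\text{(IND)}\]
We also need disjunction in the premisses, for $k\ge1$:
\[\infer[\text{(OR)}_k]{\Delta,(\gamma\vee\delta)^k\nm\f}{\Delta,\gamma^k\nm\f & \Delta,\delta^k\nm\f}\]
The usual rule (OR) is the case $k=1$. If $r_{\gamma\vee\delta}=\min(r_\gamma,r_\delta)$ for all $\gamma,\delta$, then every $\text{(OR)}_k$ holds. Indeed, a minimiser of the pointwise minimum of two functions minimises one of them.

\begin{theorem}\label{thm:prob}
Let $\HH\subseteq\DD$. An RJ relation satisfies $\mathrm{(AND)}_l$ iff it is induced by
\[r_\delta(H)=P(H\wedge\neg\delta)\]
for a probability function $P$ on worlds with all $P(H)>0$. This $P$ is unique. Such a relation is an $l$RJ relation iff it satisfies \emph{(IND)}. It satisfies \emph{(OR)} iff every $P(\cdot\mid H)$ is concentrated on one world.
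\end{theorem}

\begin{proof}
The displayed score is a degree of rejection, and $r_{\gamma\wedge\delta}=r_\gamma+r_\delta$ whenever $\mt\gamma\vee\delta$. So it validates the rule.

Conversely, let $r$ be a degree of rejection whose relation satisfies the rule. Let $\mt\gamma\vee\delta$, with $\gamma\wedge\delta$ a datum. If $r_\gamma+r_\delta-r_{\gamma\wedge\delta}$ were not constant on $\HH$, Lemma~\ref{lem:probe} would give $\Delta,\gamma^k,\delta^k\nm H$ and $\Delta,(\gamma\wedge\delta)^k\nm G$ with $G\ne H$. Applying the rule $k$ times gives a contradiction.

For a world $\omega$, let $\bar\omega$ be a datum false at $\omega$ only. By (R2), $r_{\bar\omega}$ vanishes except possibly at the hypothesis true in $\omega$. Call its value there $\mu(\omega)\ge0$. Every datum $\delta$ is equivalent to the conjunction of the $\bar\omega$ with $\omega\not\models\delta$. By the previous paragraph and induction, $r_\delta(H)$ and $\mu(H\wedge\neg\delta)$ differ by a function of $\delta$. Taking $\delta=\neg H$ shows that $\mu(H)=w_H>0$. Normalise $\mu$ to obtain $P$. Uniqueness follows from Theorem~\ref{thm:rep}, since $\kappa(\bar\omega)=0$ by (R2).

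Rule (IND) holds for $l$RJ relations. In turn, it forces $P(H)=1/n$ for all $H$, and then $nP(H\wedge\neg\delta)=P(\neg\delta\mid H)$.

Suppose two worlds $\omega_1\ne\omega_2$ satisfying $H$ have positive probability. Then $\bar\omega_1\nm\neg H$ and $\bar\omega_2\nm\neg H$, but $\top\nnm\neg H$, so (OR) fails. If there is no such pair for any $H$, then $r_{\gamma\vee\delta}=\min(r_\gamma,r_\delta)$ and (OR) holds.
\end{proof}

\subsection{Disjunction forces distances}
Let $\DD=\HH$, as in Ulam--R\'enyi games. A \emph{cost function} is a map $d\colon\HH^2\to[0,\infty)$ which vanishes exactly on the diagonal. Read $d(G,H)$ as the cost of the lie of pointing to $G$ when the secret is $H$. It gives the degree of rejection
\begin{equation}\label{eq:dist}
r_\delta(H)=\min\{d(G,H):G\mt\delta\}.
\end{equation}
We shall also consider the rule that two conflicting reports leave each other open:
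\[G,H\nnm\neg G.\tag{FAIR}\]

\begin{theorem}\label{thm:dist}
Let $\DD=\HH$. An RJ relation satisfies $\mathrm{(OR)}_k$ for all $k$ iff it is induced by \eqref{eq:dist} for a cost function $d$, which is unique up to scale. It satisfies \emph{(FAIR)} in addition iff $d$ is a metric.
\end{theorem}

\begin{proof}
Formula \eqref{eq:dist} gives $r_{\gamma\vee\delta}=\min(r_\gamma,r_\delta)$, and so every $\text{(OR)}_k$.

Conversely, let $r$ be a degree of rejection validating these rules. By (R1), $r_{\gamma\vee\delta}\le\min(r_\gamma,r_\delta)$. Suppose the two sides differ by $\eta>0$ at $H$, and choose $k$ with $k\eta>\max_Gw_G$. Starting from $(\gamma\vee\delta)^k$, add copies of $\neg H$ until $H$ is strictly the most rejected hypothesis. Then, for each $G\ne H$, add the least number of copies of $\neg G$ which makes $G$ at least as rejected as $H$. Let $\Delta$ consist of the added data. The totals $y=r_{\Delta,(\gamma\vee\delta)^k}$ satisfy
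\[y(H)\le y(G)<y(H)+w_G\qquad\text{for all }G.\]
So $\Delta,(\gamma\vee\delta)^k\nnm\neg H$. Pick $G$ with $G\mt\gamma$. Replacing $(\gamma\vee\delta)^k$ by $\gamma^k$ leaves the total of $G$ unchanged and raises that of $H$ by at least $k\eta$. Hence $\Delta,\gamma^k\nm\neg H$. Likewise $\Delta,\delta^k\nm\neg H$, contradicting $\text{(OR)}_k$.

Thus $r_{\gamma\vee\delta}=\min(r_\gamma,r_\delta)$, and \eqref{eq:dist} holds with $d(G,H)=r_G(H)$. Uniqueness follows from Theorem~\ref{thm:rep}, where $\kappa=0$ by (R2).

Finally, (FAIR) says that $d(H,G)\le d(G,K)+d(H,K)$ for all $G,H,K$. Taking $K=H$ gives symmetry, and given symmetry this is the triangle inequality.
\end{proof}

The usual rule (OR) does not suffice in Theorem~\ref{thm:dist}.

\begin{example}
Let $n=3$, let $\theta\in(0,1)$ be irrational, and put $(w_1,w_2,w_3)=(1/\theta,1/(1-\theta),1)$. Let $r_\delta(H_i)$ be $0$ if $H_i\mt\delta$ and $w_i$ otherwise, and then double $r_{H_1}$ and $r_{H_2}$. This is a degree of rejection. The identity $r_{\gamma\vee\delta}=\min(r_\gamma,r_\delta)$ fails exactly for $\{\gamma,\delta\}=\{H_1,H_2\}$ at $H_3$, so some $\text{(OR)}_k$ fails.

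To verify (OR), we need only consider the case in which $H_3$ minimises $y=r_{\Delta,H_1\vee H_2}$. Write $y_i=y(H_i)$. Then $y_3$ is a positive integer, and $\theta y_1$ and $(1-\theta)y_2$ are integers. So $y_1\ne y_3$, and $\theta(y_1-y_3)+(1-\theta)(y_2-y_3)$ is a positive integer. Therefore $y_i\ge y_3+1$ for some $i\in\{1,2\}$, and $H_3$ also minimises $r_{\Delta,H_i}$.
\end{example}

\subsection{Constrained monotonicity forces counting}
For $\DD=\HH$, the \emph{uRJ relation} counts lies: $r_\delta(H)$ is $0$ if $H\mt\delta$ and $1$ otherwise. In \cite{BCH} a count is replaced by $\infty$ when it exceeds the permitted number of lies. In a legal play this does not change the minimisers, since the count of the secret stays within the bound.

The rule (UMO) of \cite{BCH} infers $\Delta,\gamma\nm\psi$ from $\Delta\nm\psi$ together with $\Delta\setminus\{\delta\}\nm\psi$ for every occurrence $\delta$ in $\Delta$. As stated in the August 2024 version of that paper, it needs a restriction.

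\begin{example}
Let $n=3$, with at least two lies permitted. Each of $\{H_1,H_2\}$, $\{H_1\}$ and $\{H_2\}$ has $\neg H_3$ as a uRJ-consequence. But $\{H_1,H_2,H_3\}$ rejects every hypothesis twice, so $H_1,H_2,H_3\nnm\neg H_3$.
\end{example}

The completeness argument of \cite{BCH} applies (UMO) only to multisets of negated hypotheses, so this example does not concern it. If we restrict the conclusion to a single hypothesis, we obtain a rule which characterises counting:
\[\infer[\text{(UMO)}_1]{\Delta,\gamma\nm H}{\Delta\nm H & \{\Delta\setminus\{\delta\}\nm H\}_{\delta\in\Delta}}\]

\begin{theorem}\label{thm:umo}
Let $\HH\subseteq\DD$. An RJ relation satisfies $\mathrm{(UMO)}_1$ iff it is induced by a score with values in $\{0,1\}$. If $\DD=\HH$, the only such relation is the uRJ relation.
\end{theorem}

\begin{proof}
Let the score take values in $\{0,1\}$, and assume the premisses. If $r_\Delta(G)=r_\Delta(H)+1$ for some $G$, then deleting a datum which rejects $G$ and not $H$ makes them tie, against the premisses. So $H$ leads every rival by at least $2$, and still leads after one more datum.

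Conversely, let $r$ be a degree of rejection validating the rule. Fix $G\ne H$ and define $\sigma$ as in Lemma~\ref{lem:probe}. Suppose that $\sigma(\delta)=a$ and $\sigma(\gamma)=-b$ with $0<a<b$. There are integers $p\ge1$ and $q\ge0$ with
\[a<pa-qb\le b.\]
If $a/b$ is rational, solve $pa=(q+1)b$. Otherwise the numbers $pa-qb$ are dense in $\R$. Let $\Delta$ be $\delta^p,\gamma^q$, padded so that the minimisers lie in $\{G,H\}$ even after one deletion or after adding $\gamma$. Then $\sigma$ is positive on $\Delta$ and on every multiset obtained from it by one deletion, while $\sigma(\Delta,\gamma)\le0$. This violates the rule.

Exchanging $G$ and $H$ excludes $0<b<a$. Since $\sigma(\neg G)=w_G$ and $\sigma(\neg H)=-w_H$, all non-zero values of $\sigma$ on single data have modulus $w_G=w_H$. So all weights equal some $w$, and $(r_\delta(H)-\min_Kr_\delta(K))/w$ takes values in $\{0,1\}$. If $\DD=\HH$, conditions (R2) and (R3) show that this is the uRJ score.
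\end{proof}

\section{Conclusion and further work}\label{sec:concl}

The finitary logic of finite degrees of rejection is captured by a cancellation scheme whose size must grow with the number of hypotheses. When $\HH\subseteq\DD$, the scheme follows from the short rules of Tables~\ref{tab:std} and~\ref{tab:new} together with replication. Table~\ref{tab:sum} records what further rules add to that system.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Language & Further rules & $r_\delta(H)$\\\hline
$\HH\subseteq\DD$ & none & any degree of rejection\\
$\HH\subseteq\DD$ & $\text{(AND)}_l$ & $P(H\wedge\neg\delta)$\\
$\HH\subseteq\DD$ & $\text{(AND)}_l$, (IND) & $P(\neg\delta\mid H)$\\
$\HH=\DD$ & all $\text{(OR)}_k$ & cost of the cheapest lie\\
$\HH=\DD$ & all $\text{(OR)}_k$, (FAIR) & metric distance from $H$ to $\delta$\\
$\HH=\DD$ & $\text{(UMO)}_1$ & $1$ for a lie, $0$ otherwise
\end{tabular}
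\medskip
\caption{Rules and the semantics they characterise}\label{tab:sum}
\end{table}

\subsection{Related and future work}
Theorem~\ref{thm:complete} applies Scott's method of linear inequalities \cite{Scott}. The strategy of Theorem~\ref{thm:lower}, a structure representable locally but not globally, goes back to Scott and Suppes \cite{SS}. Playing rows against columns is the idea behind the magic-square games of Taylor and Zwicker \cite{TZ}. Here it is combined with rational independence in order to control multisets of every size. Related negative results concern threshold probabilistic consequence \cite{PS} and distance-based revision \cite{BN}.

The closest antecedents of Theorem~\ref{thm:rep} lie in social choice and decision theory. Rule (AGR) is a weak form of the consistency axiom of Smith and Young \cite{Smith,Young}, and (REP) is a two-sided form of their continuity axiom. The separation of cones in our proof is Young's technique; Lederer \cite{Led} also runs it under weakened consistency. Myerson \cite{Mye} and Pivato \cite{Piv} obtain scores for abstract ballots by assuming neutrality, that is, symmetry among the alternatives. RJ relations need not be neutral. Gilboa and Schmeidler \cite{GS} obtain additive scores, and likelihood rankings, without neutrality, and our three-term identity for the separating forms follows theirs. They take as given a complete ranking of the hypotheses for each body of data, and add a diversity axiom, which O'Callaghan \cite{OC} weakens. A consequence relation displays only the best hypotheses, and the rules of Theorem~\ref{thm:rep} are necessary as well as sufficient. The reading of scores as likelihoods is developed in \cite{Piv2}.

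The relations of Theorem~\ref{thm:dist} correspond to sum-of-distances operators of belief merging without integrity constraints \cite{KP,DA2}, and (FAIR) is a relative of the fairness postulate used there. The counting operator has been characterised through cancellation \cite{EFKP}, and approval voting through a limit on the influence of one voter \cite{CG}. Theorem~\ref{thm:umo} is close in spirit to the latter. Search games in which lies have different costs are studied in \cite{ACD}.

We have not treated infinite languages or data that reject a hypothesis to an infinite degree. Another open problem is an exact representation theorem for disjoint languages, where Theorem~\ref{thm:complete} settles only the finitary rules.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(3)$\Rightarrow$(1). It suffices to check the rules for a degree of rejection $r$. For a datum $\f\in\fm_\HH$, the function $r_\f$ vanishes at the hypotheses entailing $\f$ and is positive at the others. This gives (REF). For a balanced list, $\sum_jr_{\Delta_j}(G_j)\ge\sum_jr_{\Delta_j}(K_j)$. The premisses of (CAN) give $r_{\Delta_j}(G_j)\le r_{\Delta_j}(K_j)$ for every $j$. So all these are equalities, and $K_1$ minimises $r_{\Delta_1}$.

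(1)$\Rightarrow$(2). Suppose $G\in c(\Delta)\cap c(\Gamma)$, and take any $K\in c(\Delta,\Gamma)$. The triples $((\Delta,\Gamma),K,G)$, $(\Delta,G,K)$, $(\Gamma,G,K)$ form a balanced list in any order, and $3\le n^2$. Hence $G\in c(\Delta,\Gamma)$ and $K\in c(\Delta)\cap c(\Gamma)$. So $c(\Delta,\Gamma)=c(\Delta)\cap c(\Gamma)$ whenever the right side is non-empty.

Now take any instance of (CAN) with true premisses. Merge the triples having the same pair $(G_j,K_j)$ by uniting their multisets. The new list is balanced, has at most $n^2$ triples, and has true premisses. If $\Delta$ is the merged multiset containing $\Delta_1$, we get $K_1\in c(\Delta)\subseteq c(\Delta_1)$.

(2)$\Rightarrow$(3). Let $\mathcal F$ be a finite set of multisets. If some datum entails $\neg H$ given $T$, there is a weakest such datum $\f_H$, and it lies in $\fm_\HH$. It is $\neg H$ if $H\in\DD$, and $\bigvee(\DD\cap\HH)$ otherwise. Add all the singletons $\{\f_H\}$ to $\mathcal F$.

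Take one unknown $r_\delta(H)$ for each $H$ and each $T$-equivalence class of data with $H\not\mt\delta$. Set $r_\delta(H)=0$ in the other cases. Consider the finite system
\begin{align}
r_\gamma(H)-r_\delta(H)&\ge0&&(\gamma\mt\delta,\ H\in\HH),\label{eq:mon}\\
r_\Delta(K)-r_\Delta(G)&\ge0&&(\Delta\in\mathcal F,\ G\in c(\Delta),\ K\in\HH),\label{eq:fit}
\end{align}
where \eqref{eq:fit} is strict if $K\notin c(\Delta)$. A solution satisfies (R1) and (R2) and reproduces $c$ on $\mathcal F$. By (REF), $H\notin c(\f_H)$. So a solution has $r_{\f_H}(H)>0$, and (R3) follows from (R1).

We use Motzkin's transposition theorem \cite{Sch}: if a finite homogeneous system of weak and strict linear inequalities with integer coefficients is unsolvable, then some finite list of its inequalities, with repetitions and including a strict one, has left sides summing to the zero form. Suppose we have such a list. Let $(\Delta_j,G_j,K_j)$ enumerate its members of type \eqref{eq:fit}, the first being strict.

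Fix $H$, and let $(\gamma_i,\delta_i)$ enumerate the members of type \eqref{eq:mon} for $H$. Let $\Gamma$ be the union of the $\Delta_j$ with $G_j=H$, and $\Gamma'$ the union of those with $K_j=H$. Discard all occurrences of data entailed by $H$. As the sum vanishes, there is a bijection, preserving $T$-equivalence, from the remaining occurrences in $\Gamma'$ and among the $\gamma_i$ to the remaining occurrences in $\Gamma$ and among the $\delta_i$.

Start from a remaining occurrence in $\Gamma'$ and apply the bijection. On reaching some $\delta_i$, move to $\gamma_i$, which was not discarded because $\gamma_i\mt\delta_i$, and continue. By injectivity these paths are finite and pairwise disjoint. Each ends in $\Gamma$ at a datum entailing the initial one. So $\Gamma$ $H$-dominates $\Gamma'$, and the list of triples is balanced. Now (CAN) gives $K_1\in c(\Delta_1)$, contradicting strictness. Hence the system is solvable.

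The final claim follows because a clause mentions finitely many multisets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
\emph{Soundness.} Let $r$ be a degree of rejection. If some member of $c(\Delta)$ entails $\f$, then (R2) and (R3) give $c(\Delta,\f)=\{H\in c(\Delta):H\mt\f\}$. This yields (REF), (RMO) and (SUC). Rule (AGR) follows by adding strict inequalities. In (PRE), passing from $\delta$ to $\gamma$ keeps the total of $H$ and lowers no other total. For every $\Gamma$ we have $c(\Delta^k,\Gamma)\subseteq c(\Delta)$ for large $k$, with equality if $\Gamma$ is empty. This gives (REP).

\emph{Representation.} Let a relation satisfy the rules. Let $E$ be the finite set of $T$-equivalence classes of data, and regard multisets as points of $\N^E\subseteq\R^E_+$. Identify $H_h$ with its index $h$. Write $u_h$ and $e_h$ for the unit vectors of the data $H_h$ and $\neg H_h$. By (REP), applied to the disjunction of $c(x)$,
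\begin{equation}\label{eq:arch}
c(kx+y)\subseteq c(x)\quad\text{for all }x,y\in\N^E\text{ and all sufficiently large }k.
\end{equation}
Let $W_h=\{x\in\N^E:c(x)=\{h\}\}$, and let $C_h\subseteq\R^E_+$ be the closure of the convex cone it generates. By (AGR), $W_h$ is closed under addition. By (REF) it contains $u_h$. By \eqref{eq:arch} it contains $ku_h+y$ for every $y$ and large $k$. So $W_h$ spans $\R^E$, and $C_h$ has non-empty interior.

\emph{Step 1: the cones have disjoint interiors and cover $\R^E_+$, and for $x\in\N^E$ we have $h\in c(x)$ iff $x\in C_h$.}

Suppose the interiors of $C_g$ and $C_h$ meet. They share a non-zero rational point $z$. A convex set and its closure have the same interior, so $z$ lies in the cone generated by $W_h$. By Carath\'eodory's theorem it is a non-negative combination of linearly independent members of $W_h$, and the coefficients must be rational. So a positive integer multiple of $z$ lies in $W_h$. The same holds for $W_g$. A common multiple lies in both, whence $g=h$.

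Let $h\in c(x)$. By (REP) there is $y$ such that $h\in c(kx+y)$ for infinitely many $k$. For these $k$, (SUC) gives $kx+y+u_h\in W_h$. Dividing by $k$ shows that $x\in C_h$. So the cones cover $\N^E$. Being closed, they cover $\R^E_+$.

Conversely, let $x\in C_h\cap\N^E$, and pick an integer point $y$ in the interior of $C_h$. Each $kx+y$ is interior to $C_h$. It lies in no other $C_g$, because $C_g$ is the closure of its interior. So $c(kx+y)=\{h\}$ for all $k$, and \eqref{eq:arch} gives $h\in c(x)$.

\emph{Step 2: separation.} For $g\ne h$ choose non-zero linear forms $f_{gh}=-f_{hg}$ with $f_{gh}\le0$ on $C_g$ and $f_{gh}\ge0$ on $C_h$. Then
\begin{equation}\label{eq:cone}
C_h=\{x\in\R^E_+:f_{hg}(x)\le0\text{ for all }g\ne h\}.
\end{equation}
Indeed, take $x$ in the right side and $y$ interior to $C_h$. For $\varepsilon>0$ we have $f_{hg}(x+\varepsilon y)<0$ for all $g\ne h$. So $x+\varepsilon y$ lies in no such $C_g$, and hence lies in $C_h$. Let $\varepsilon$ tend to $0$.

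\emph{Step 3: $f_{hg}(e_l)=0$ for $l\notin\{g,h\}$, and $a_{hg}:=f_{hg}(e_h)>0$.}

If $l\ne g$, then (RMO) gives $u_g+ke_l\in W_g$ for all $k$. So $e_l\in C_g$. For $l\notin\{g,h\}$ we get $e_l\in C_g\cap C_h$, which proves the first claim.

Let $v=\sum_{l\ne g}e_l$. For $h\ne g$, build $v$ from $e_h$ by adding the other summands one at a time. By (REF), $h\notin c(e_h)$. Every partial sum lies in $C_g$ and so leaves $g$ open. Thus (RMO) applies at each step and preserves the conclusion $\neg H_h$. It follows that $c(v)=\{g\}$.

Now $a_{hg}=f_{hg}(v)\ge0$. Suppose it is $0$, and take an integer point $y$ interior to $C_h$. Then $f_{hg}(kv+y)<0$, so $g\notin c(kv+y)$, for all $k$. This contradicts \eqref{eq:arch}.

\emph{Step 4: for distinct $i,j,l$, no $x\in\R^E_+$ makes $f_{ij}$, $f_{jl}$ and $f_{li}$ all positive.}

Otherwise add to $x$ a large multiple of $\sum_{h\notin\{i,j,l\}}e_h$. By Step 3 the three values are unchanged, and $f_{hi}$ becomes positive for every $h\notin\{i,j,l\}$. The resulting point lies in none of the cones, against Step 1.

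\emph{Step 5: a common scale.} Put $q_1=1$, $q_h=a_{1h}/a_{h1}$ for $h\ne1$, and $q=\sum_hq_he_h$. Then $f_{1h}(q)=0$ for all $h\ne1$. Suppose $f_{gh}(q)>0$ for some $g,h\ne1$. For small $\varepsilon>0$, the point $q+\varepsilon e_h-\varepsilon e_g$ makes $f_{gh}$, $f_{h1}$ and $f_{1g}$ positive, against Step 4. By antisymmetry, $f_{gh}(q)=0$ for all $g\ne h$, that is, $a_{gh}q_g=a_{hg}q_h$. Divide $f_{gh}$ and $f_{hg}$ by this common positive number. We now have
\begin{equation}\label{eq:scale}
f_{gh}\Big(\sum_lt_lq_le_l\Big)=t_g-t_h\qquad\text{for all }t\in\R^n.
\end{equation}

\emph{Step 6: one score.} Fix $x\in\R^E_+$ and distinct $i,j,l$, and let $s=f_{ij}(x)+f_{jl}(x)+f_{li}(x)$. The three equations
\[t_i-t_j=\tfrac s3-f_{ij}(x),\qquad t_j-t_l=\tfrac s3-f_{jl}(x),\qquad t_l-t_i=\tfrac s3-f_{li}(x)\]
have a non-negative solution, since their right sides sum to $0$. By \eqref{eq:scale}, all three forms equal $s/3$ at $x+t_iq_ie_i+t_jq_je_j+t_lq_le_l$. Step 4, applied in both orientations, gives $s=0$.

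Put $\rho_x(1)=0$ and $\rho_x(h)=f_{h1}(x)$ for $h\ne1$. Then $f_{gh}(x)=\rho_x(g)-\rho_x(h)$. By \eqref{eq:cone} and Step 1, the score $\rho$ induces the relation. Subtract a function of the datum so that $\min_H\rho_\delta(H)=0$ for each $\delta$. By Step 3, $\rho$ has weights.

\emph{Step 7: conditions \emph{(R1)--(R3)}.} By (REF) and (RMO), $H,\top^k\nm H$ for all $H$ and $k$. So $\rho_\top=0$. If $H\mt\gamma$ and $\gamma\mt\delta$, then
\begin{equation}\label{eq:pre}
\rho_\gamma(G)-\rho_\gamma(H)\ge\rho_\delta(G)-\rho_\delta(H)\qquad\text{for all }G.
\end{equation}
Otherwise Lemma~\ref{lem:probe} would give $\Delta,\delta^k\nm H$ and $\Delta,\gamma^k\nm G$ with $G\ne H$, against $k$ applications of (PRE). Taking $\delta=\top$ in \eqref{eq:pre} gives $\rho_\gamma(H)=0$, which is (R2).

Call a datum \emph{predicted} if some hypothesis entails it. Consequences of predicted data are predicted. By \eqref{eq:pre} and (R2), condition (R1) holds whenever $\gamma$ is predicted. In particular, a predicted $\gamma$ with $\gamma\mt\neg G$ has $\rho_\gamma(G)\ge\rho_{\neg G}(G)>0$. So (R3) holds for predicted data.

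Choose $M>\max_{\delta,H}\rho_\delta(H)$. Let $\kappa(\delta)$ be $0$ if $\delta$ is predicted, and $M$ times the number of worlds falsifying $\delta$ otherwise. Put $r_\delta(H)=\rho_\delta(H)+\kappa(\delta)$. This score induces the same relation and coincides with $\rho$ on predicted data. If $\gamma$ is not predicted, then $\kappa(\gamma)\ge M$, and $\kappa(\gamma)-\kappa(\delta)\ge M$ for each strictly weaker $\delta$. So $r$ satisfies (R1)--(R3).

\emph{Uniqueness.} Let degrees of rejection $r,r'$ induce the same relation. Fix $G\ne H$, and extend the corresponding functions $\sigma,\sigma'$ of Lemma~\ref{lem:probe} linearly to $\R^E$. Padding shows that they have the same sign at every point of $\N^E$. Hence $\sigma\sigma'\ge0$ on $\R^E_+$. As $\sigma$ takes both signs there, its kernel meets the interior of $\R^E_+$, and $\sigma'$ vanishes on that intersection. So $\sigma'=\lambda\sigma$, where $\lambda=w'_G/w_G=w'_H/w_H>0$. Thus $\lambda$ does not depend on the pair, and $r'-\lambda r$ is a function of the datum alone. The converse was noted after Definition~\ref{def:rj}.
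\end{proof}

\begin{thebibliography}{99}
\bibitem{ACD} R. Ahlswede, F. Cicalese and C. Deppe. Searching with lies under error cost constraints. \emph{Discrete Applied Mathematics} 156, 2008.
\bibitem{BCH} P. Baldi, E. A. Corsi and H. Hosni. A logical framework for data-driven reasoning. \emph{Logic Journal of the IGPL} 33(3), jzae113, 2025. We refer to the version arXiv:2408.12346 of August 2024.
\bibitem{BN} J. Ben-Naim. Lack of finite characterizations for the distance-based revision. In \emph{Proceedings of KR}, 2006.
\bibitem{CG} F. Ceron and S. Gonzalez. Approval voting without ballot restrictions. \emph{Theoretical Economics} 16, 2021.
\bibitem{EFKP} P. Everaere, C. Fellah, S. Konieczny and R. Pino P\'erez. Borda, cancellation and belief merging. In \emph{Proceedings of KR}, 2021.
\bibitem{GS} I. Gilboa and D. Schmeidler. Inductive inference: an axiomatic approach. \emph{Econometrica} 71, 2003.
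\bibitem{DA2} S. Konieczny, J. Lang and P. Marquis. DA$^2$ merging operators. \emph{Artificial Intelligence} 157, 2004.
\bibitem{KP} S. Konieczny and R. Pino P\'erez. Merging information under constraints: a logical framework. \emph{Journal of Logic and Computation} 12, 2002.
\bibitem{KLM} S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.
\bibitem{Led} P. Lederer. Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276, 2026.
\bibitem{LM} D. Lehmann and M. Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55, 1992.
\bibitem{Mye} R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. \emph{Social Choice and Welfare} 12, 1995.
\bibitem{OC} P. H. O'Callaghan. Second-order inductive inference: an axiomatic approach. arXiv:1904.02934.
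\bibitem{PS} J. B. Paris and R. Simmonds. O is not enough. \emph{Review of Symbolic Logic} 2, 2009.
\bibitem{Piv} M. Pivato. Variable-population voting rules. \emph{Journal of Mathematical Economics} 49, 2013.
\bibitem{Piv2} M. Pivato. Voting rules as statistical estimators. \emph{Social Choice and Welfare} 40, 2013.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Scott} D. Scott. Measurement structures and linear inequalities. \emph{Journal of Mathematical Psychology} 1, 1964.
\bibitem{SS} D. Scott and P. Suppes. Foundational aspects of theories of measurement. \emph{Journal of Symbolic Logic} 23, 1958.
\bibitem{Smith} J. H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica} 41, 1973.
\bibitem{TZ} A. Taylor and W. Zwicker. Simple games and magic squares. \emph{Journal of Combinatorial Theory, Series A} 71, 1995.
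\bibitem{Young} H. P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28, 1975.
\end{thebibliography}

\end{document}
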